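# Efficient Quantum Agnostic Learning of Decision Trees under Unknown Non-Uniform Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatterjee, Tharrmashastha and Bera gave a polynomial-time quantum algorithm for agnostically learning decision trees when the instances are uniformly distributed. We extend this to a large family of unknown marginals. If the marginal is any mixture of $r$ product distributions on $n$ bits, we learn size-$t$ decision trees to error $\mathrm{opt}+\varepsilon$ in time $\mathrm{poly}(n,t,r,1/\varepsilon)$, from quantum examples and *without membership queries*. The labels may be an arbitrary Boolean function, or arbitrary random labels supplied as a mixture of superpositions. The result also covers mixtures of Markov chains, of hidden Markov models with constantly many states, and of graphical models on known graphs of logarithmic treewidth. For an arbitrary marginal, the extra error is $O(r^{1/4})$ times its Hellinger distance from these mixtures.

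The obstacle is that a quantum example encodes the *square root* of the mixture, which can require superpolynomial bond dimension. We overcome it with a boosting algorithm that multiplies the residual by a random imaginary power of the current hypothesis. This also learns the mixtures themselves in polynomial time, with no separation or non-degeneracy assumption.

## 1 Introduction

Decision trees are a standard test of what a learning model can achieve. In the agnostic setting, the data come from an arbitrary distribution $\mathcal D$ on pairs $(x,y)\in\{0,1\}^n\times\{-1,1\}$. The learner must predict nearly as well as the best tree with $t$ leaves. It is *improper* if its hypothesis need not be a tree.

Under the uniform marginal, membership queries (MQ) give polynomial time [KM93, GKK08]. Chatterjee, Tharrmashastha and Bera [CTB24] obtained a $\mathrm{poly}(n,t,1/\varepsilon)$ algorithm based on quantum examples, which are superpositions of labeled instances.

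**The cost of uniformity.** The reason to avoid MQ is that a learner should work with the instances that actually occur. Such instances are seldom uniform. Their attributes are biased and correlated, and they come from several subpopulations whose laws are unknown. Parities are then no longer orthonormal, so the Fourier analysis behind these algorithms does not apply. Chatterjee's survey records the resulting problem [Cha26, Open Problem 18].

> **Question:** Can decision trees be learned agnostically in polynomial time, without membership queries, when the marginal is non-uniform and unknown?

**Quantum examples also reveal the marginal.** We answer positively for polynomial-size mixtures. The first step is to learn the mixture. Doing so efficiently from classical samples would already give an efficient learner for decision trees from uniform random examples [FOS08]. We show that quantum examples make this step efficient.

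| Work | Data | Marginal | Guarantee | MQ |
|---|---|---|---|---|
| [KM93] | Classical | Uniform | Realizable | Yes |
| [GKK08, KK09, Fel10] | Classical | Uniform | Agnostic | Yes |
| [HK25] | Classical | Restricted Bayesian networks | Agnostic | Yes |
| [KRS19] | Quantum | One product distribution with bounded biases | Realizable | No |
| [CTB24] | Quantum | Uniform | Agnostic | No (see Section 2) |
| [ADGO25] | Quantum | Benchmark states have uniform magnitudes | Agnostic, in fidelity | No |
| **This work** | Quantum | **Unknown mixtures of polynomially many product distributions, Markov chains or low-treewidth models** | **Agnostic** | **No** |

*Table 1. Polynomial-time learners for decision trees.*

### 1.1 Our Contributions and Technical Overview

Here is a special case of the main result. Section 2 specifies the examples, and Theorem 5 is the full statement.

**Theorem 1.** *Suppose the marginal of $\mathcal D$ is an unknown mixture of $r$ arbitrary product distributions. A quantum algorithm learns size-$t$ decision trees to error $\mathrm{opt}+\varepsilon$ from quantum examples in time $\mathrm{poly}(n,t,r,1/\varepsilon)$.*

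The uniform marginal is one instance of the case $r=1$. The full theorem adds three things.

1. The components may have dependent coordinates, including hard constraints.
2. It gives a guarantee for every marginal, in terms of the distance to the nearest mixture.
3. The benchmark may be any Boolean function of small tensor rank.

The algorithm measures one example at a time and outputs a classical circuit. The degree of the polynomial is an absolute constant, which we have not optimized.

#### 1.1.1 Boosting through a square root

Write the marginal as $\mu=\sum_{j\le r}a_j^2$, where the $a_j$ are nonnegative product functions. The examples contain the state $\psi=\sqrt\mu$. Although $\mu$ has rank at most $r$ across every cut, approximating $\psi$ can require rank $r^{\Omega(\log(1/\varepsilon))}$ (Proposition 8). Tensor network tomography therefore does not give Theorem 1.

Let $v>0$ be the current approximation to $\psi$, and consider the vector

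$$G=\sum_j\min(a_j,\;a_j^2/v)-v .$$

At every point, $G$ has the sign of $\psi-v$ and at least its magnitude. So a large residual $\psi-v$ must correlate with $G$.

Each summand of $G$ is $a_j$ times a function of $\ln(a_j/v)$. Fourier inversion approximates it by a combination of the vectors $v^{-i\theta}a_j^{1+i\theta}$. The first factor is a *known* phase, and the second is again a *product* function. After removing a randomly chosen phase, we can therefore make progress with a weak learner for product vectors. The known phases carry the high rank that $\psi$ requires.

#### 1.1.2 From the marginal to the labels

The first stage writes $\psi$ approximately as a sum of low-rank vectors multiplied by known phases. Multiplying by a size-$t$ tree raises each rank by a factor of at most $t$. A second round of boosting, with the same weak learner, then matches the correlation of the labels with every tree under $\mu$.

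### 1.2 Related Work

**Learning from quantum examples.** Bshouty and Jackson [BJ98] introduced quantum examples and learned DNF under the uniform distribution. Kanade, Rocchetto and Severini [KRS19] extended this to bounded product distributions. Caro et al. [CHI+24] introduced mixture-of-superpositions examples for random labels. Arunachalam et al. [ADGO25] agnostically learn the phase states of decision trees. Their guarantee concerns fidelity, rather than classification error under a non-uniform marginal.

**Non-uniform marginals.** Heidari and Khardon [HK25] extend MQ algorithms to certain Bayesian networks. The lifting theorems of [BLMT23, BLST25] handle marginals that split into shallow disjoint subcubes, with superpolynomial overhead at logarithmic depth. Our components may overlap arbitrarily.

**Tensor network learning.** Our weak learner adapts the sweep of Cramer et al. [CPF+10]. Bakshi et al. [BBK+25, Appendix B] made that sweep agnostic, and Caro, McHugh and Strelchuk [CMS26] extended it to trees and other graphs. We prove the version that we need. Arunachalam and Dutt [AD26] learn bounded linear combinations of matrix product states. Such combinations have low-rank approximations, which our states can lack.

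**Boosting.** Repeatedly fitting a residual is the method of [FK99], applied to quantum states in [ADGO25]. Testing the sign of the current hypothesis comes from agnostic boosting [KK09, Fel10]. Using monotonicity to pass through a nonlinear link is the idea behind the Isotron [KS09]. Expanding a function of a ratio in imaginary powers is a known device in operator theory [PS11]. The new ingredient is the test $G$ and its reduction to low-rank vectors under known phases, which gives Theorem 2.

## 2 Notation and Preliminaries

Vectors are functions $\{0,1\}^n\to\mathbb C$, with $\langle u,v\rangle=\sum_x\overline{u(x)}v(x)$ and the associated norm. Products, powers, moduli, minima and inequalities of vectors are pointwise. We set $0^z=0$ for $\operatorname{Re}z>0$. The outer product is written $uv^*$.

**Agnostic learning.** Let $\mu$ be the marginal of $\mathcal D$, let $\psi=\sqrt\mu$, and let $f(x)=\mathbb E[y\mid x]$. The error $\mathrm{err}(h)=\Pr_{\mathcal D}[h(x)\ne y]$ of a Boolean hypothesis satisfies

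$$1-2\,\mathrm{err}(h)=\langle h\psi,f\psi\rangle. \tag{1}$$

**Marginals.** A *layout* is a rooted binary tree whose leaves are the $n$ variables. We identify a node with the set $S$ of variables below it. The *$T$-rank* of $u$ is the largest rank of the matrices $u(x_S,x_{\bar S})$ over the nodes $S$ of the layout $T$.

The learner receives a list $\mathcal T$ of layouts. The *rank* of $u$ is its smallest $T$-rank over $T\in\mathcal T$. For product mixtures any single layout works, so no structural information is needed.

**Definition 1.** A distribution $\pi$ has *power rank* at most $k$ if $\pi^{1/2+i\theta}$ has rank at most $k$ for every real $\theta$. Let $\mathcal M_{r,k}$ be the set of mixtures of $r$ such distributions, and put

$$\Delta=\inf_{\mu'\in\mathcal M_{r,k}}\big\|\sqrt\mu-\sqrt{\mu'}\big\|.$$

Let $\mathcal C_t$ be the class of $\{-1,1\}$-valued functions with $T$-rank at most $t$ for every $T\in\mathcal T$. It contains all size-$t$ decision trees, because the indicator of a leaf is a product function.

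**Quantum examples.** The QAEX state is $\sum_{x,y}\sqrt{\mathcal D(x,y)}\,|x,y\rangle$. The main theorem holds in each of the following models.

- **(E1)** The learner receives copies of the QAEX state, and the label is an arbitrary Boolean function of $x$.
- **(E2)** The labels are arbitrary. Each example is $\sum_x\psi(x)|x,F(x)\rangle$ for a fresh random Boolean function $F$, drawn from a fixed law with $\mathbb EF=f$. This includes (E1) and the examples of [CHI+24].
- **(E3)** The labels are arbitrary. The learner receives QAEX states and may apply a unitary $L:|x\rangle|0\rangle\mapsto|x\rangle\sum_y\sqrt{\mathcal D(y\mid x)}\,|y\rangle$ and its inverse.

We include (E3) for comparison with [CTB24]. That paper applies multidistribution amplitude estimation to the label qubit. As stated in [BT22, Section 4], this routine uses state preparation controlled on the index $x$, which is the map $L$. Since $L$ can label a chosen point, our claims about avoiding MQ refer to (E1) and (E2). Section 4.3 treats QAEX states with random labels and no access to $L$.

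**Definition 2.** Let $q$ be a real vector with $\|q\|\le1$. A state $\sigma$ on one flag qubit and $n$ further qubits *encodes* $q$ if

$$\sigma=\frac12\begin{pmatrix}pp^*&pq^*\\ qp^*&\Gamma\end{pmatrix}$$

for some matrix $\Gamma$ and some nonzero vector $p\ge|q|$.

Each model supplies a state that encodes $f\psi$ with $p=\psi$. In (E1) and (E2), apply the Hadamard gate $|y\rangle\mapsto(|0\rangle+y|1\rangle)/\sqrt2$ and use the label qubit as the flag. In (E3), add a flag in state $|+\rangle$ and apply $|y\rangle\mapsto y|y\rangle$ controlled on it. Then apply $L^{-1}$ and discard the label qubit.

Measuring the flag yields a copy of $\psi$ with probability $1/2$. The state $|+\rangle\otimes\psi$ encodes $\psi$.

**Explicit vectors.** A *network* of bond dimension $D$ on a layout consists of subspaces $V_S$ of dimension at most $D$ and a unit vector $u\in V_{[n]}$. At a leaf, $V_S=\mathbb C^2$. At a node with children $S',S''$, the space $V_S\subseteq V_{S'}\otimes V_{S''}$ is specified by an isometry.

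The vector $u$ has rank at most $D$. Contracting the isometries evaluates $u(x)$, and applying them from the root prepares $u$. Both take time $\mathrm{poly}(n,D)$.

**Definition 3.** A *mask* is a function $w$ with $|w|=1$ whose phase is computed by a known classical circuit. An *atom* is a product $wu$ of a mask and a network vector. An *explicit vector* is a known sum $\sum_s\beta_sg_s$ of atoms. Its *weight* is $\sum_s|\beta_s|$.

Atoms are efficiently preparable unit vectors. If $z$ is explicit, then so is $|z|$, with the same networks and weight: multiply each mask by the conjugate phase of $z$.

For a mask $w$ and a vector $e$, define

$$N_K(w,e)=\sup\{|\langle wu,e\rangle| : \|u\|\le1,\ \operatorname{rank}(u)\le K\}.$$

**Definition 4 (Weak learner).** A $(D,\gamma)$-weak learner for rank $K$ and threshold $\tau$ receives copies of a state encoding $q$, a mask $w$, and an explicit $z$ with $\|q-z\|\le1$. It returns one of the following:

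- the symbol $\bot$, in which case $N_K(w,q-z)\le\tau$;
- a vector $z'=z+\beta g$ with $\|q-z'\|^2\le\|q-z\|^2-\gamma$, where $|\beta|\le2$ and $g$ is an atom of bond dimension at most $D$.

**Quantum subroutines.** The following lemmas are proved in Appendix B.

**Lemma 1 (Hadamard tests).** *Let $\alpha,\alpha'$ be unit vectors on a subset of the qubits, prepared by known circuits. Let $W$ be a known circuit and $O=W(\alpha\alpha'^*\otimes I)W^*$. Given copies of a state $\sigma$, and atoms $g,g'$, we can estimate each of $\operatorname{Tr}(O\sigma)$, $\langle g,Og'\rangle$ and $\langle g,g'\rangle$ within $\eta$, with probability $1-\delta$, using $O(\eta^{-2}\log(1/\delta))$ Hadamard tests.*

**Lemma 2 (Overlaps).** *Given an atom $g$ and copies of a state encoding $q$, we can estimate $\langle g,q\rangle$ within $\eta$, with probability $1-\delta$, in time polynomial in $1/\eta$, $\log(1/\delta)$ and the size of $g$.*

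We describe the algorithms in exact arithmetic. Appendix C.3 treats precision.

## 3 Quantum Boosting under an Unknown Marginal

This section assumes a weak learner, which Theorem 4 will supply. The first booster learns $\psi$. It uses the standard Cauchy distribution, whose density is $1/(\pi(1+\theta^2))$.

> **Algorithm 1: Learning the marginal**
>
> **Input:** Copies of a state encoding $\psi$, and $r,k,\varepsilon,\delta$.
>
> **Initialize:** Set $\tau=(\varepsilon/3)^4/r^2$. Take a $(D,\gamma)$-weak learner for rank $k$ and threshold $\tau/2$, with $\gamma\le\tau^2/8$. Set $\ell=\lceil(2/\tau)\ln(6/(\gamma\delta))\rceil$. Let $u_0$ be the constant vector $2^{-n/2}$, and set $v=2^{-n/2}u_0$.
>
> **Repeat:**
> 1. Estimate $\langle v,\psi-v\rangle$ within $\tau/4$. If the estimate is below $-3\tau/4$, set $v\leftarrow(1-\tau/8)v$ and begin the next round.
> 2. Draw independent Cauchy variables $\theta_1,\dots,\theta_\ell$. Run the weak learner on $z=v$ with each of the masks $1,v^{-i\theta_1},\dots,v^{-i\theta_\ell}$.
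> 3. If some call returns a vector $z'$, set $v\leftarrow|z'|+(\gamma/6)u_0$. Otherwise return $v$.

**Theorem 2 (Learning the marginal).** *For every $\mu$, with probability at least $1-\delta$, Algorithm 1 returns an explicit $v>0$ such that*

$$\|\psi-v\|\le 3r^{1/4}\Delta+\varepsilon .$$

*With the weak learner of Theorem 4, the running time and the size and weight of $v$ are $\mathrm{poly}(n,r,k,|\mathcal T|,1/\varepsilon,\log(1/\delta))$.*

*Proof sketch.* Each update lowers $\|\psi-v\|^2$ by at least $\gamma/2$. At termination, the residual has little correlation with any low-rank vector under a typical mask $v^{-i\theta}$. It therefore has little correlation with $G$, and so it is small. Appendix A gives the proof. ∎

Since $\|\mu-v^2\|_1\le\|\psi-v\|\,\|\psi+v\|$, this also learns $\mu$ in total variation distance.

The second booster fits the labels.

> **Algorithm 2: Learning the labels**
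>
> **Input:** Copies of a state encoding $q$, masks $w_1,\dots,w_m$, and $t,K,\tau$.
>
> **Initialize:** Set $z=0$. Take a weak learner for rank $tK$ and threshold $\tau$.
>
> **Repeat:**
> 1. Let $h=\operatorname{sign}(\operatorname{Re}z)$, where $\operatorname{sign}(0)=1$.
> 2. Run the weak learner on $z$ with each of the masks $w_s$ and $hw_s$.
> 3. If some call returns $z'$, set $z\leftarrow z'$. Otherwise return $h$.

**Theorem 3 (Learning the labels).** *With the weak learner of Theorem 4, Algorithm 2 runs in time polynomial in $n,t,K,|\mathcal T|,1/\tau,\log(1/\delta)$ and the total size of the masks. With probability at least $1-\delta$, its output satisfies*

$$\langle hv,q\rangle\ge\langle cv,q\rangle-2\tau\sum_s|\beta_s|$$

*for every $c\in\mathcal C_t$ and every nonnegative $v=\sum_s\beta_sw_su_s$ in which the $u_s$ are unit vectors of rank at most $K$.*

*Proof sketch.* At termination, $q$ and $z$ have nearly the same inner products with $cv$ and with $hv$. Among Boolean functions, $h$ maximizes the real part of the inner product with $z$. See Appendix C.1. ∎

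## 4 Learning Decision Trees from Quantum Examples

### 4.1 The Agnostic Setting

It remains to construct the weak learner. Its bond dimension and progress must not depend on the weight of $z$, because that weight grows during boosting.

> **Algorithm 3: The weak learner**
>
> **Input:** As in Definition 4.
>
> **Initialize:** Set $\lambda=\tau^2/(24n^2K)$, $D=\lceil6/\lambda\rceil$ and $\eta=\tau/(8\sqrt D)$. Write $W=\operatorname{diag}(w)$ and $\rho=W^*(\Gamma+zz^*)W$. Let $\rho_S$ be the partial trace of $\rho$ onto $S$.
>
> **For each layout in $\mathcal T$:**
> 1. Visit the internal nodes, children first. At a node $S$ with children $S',S''$, estimate the compression of $\rho_S$ to $V_{S'}\otimes V_{S''}$ by a Hermitian matrix, within $\lambda$ in operator norm. Let $V_S$ be the span of its eigenvectors with eigenvalue above $2\lambda$.
> 2. For each vector $u_j$ of an orthonormal basis of $V_{[n]}$, compute $\beta_j$ within $\eta$ of $\langle wu_j,q-z\rangle$. If $|\beta_j|\ge3\eta$, return $z+\beta_jwu_j$.
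>
> If no vector was returned, return $\bot$.

**Theorem 4 (Weak learner).** *Let $\tau\in(0,1]$. With probability at least $1-\delta$, Algorithm 3 satisfies Definition 4 with*

$$D=\lceil144n^2K/\tau^2\rceil,\qquad \gamma=\tau^2/(64D).$$

*Its running time is polynomial in $n,K,|\mathcal T|,1/\tau,\log(1/\delta)$, the size of $w$, and the size and weight of $z$.*

*Proof sketch.* The trace of $\rho$ bounds the number of retained directions. At each node, a rank-$K$ vector involves at most $K$ discarded directions, each of small weight under $\rho$. Projection onto $V_{[n]}$ thus nearly preserves its correlation with the residual. See Appendix B. ∎

We can now state the main result in full.

**Theorem 5 (Full form of Theorem 1).** *In each of the models (E1)–(E3) there is a quantum algorithm with the following guarantee. For every distribution $\mathcal D$, given $\mathcal T,t,r,k$ and $\varepsilon,\delta\in(0,1/2)$, it runs in time*

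$$\mathrm{poly}(n,t,r,k,|\mathcal T|,1/\varepsilon,\log(1/\delta)).$$

*With probability at least $1-\delta$, it outputs a classical circuit $h$ such that*

$$\mathrm{err}(h)\le\min_{c\in\mathcal C_t}\mathrm{err}(c)+3r^{1/4}\Delta+\varepsilon .$$

*Proof sketch.* Run Algorithm 1, and pass the masks of its output $v$ to Algorithm 2 with $q=f\psi$. By (1), replacing $v$ by $\psi$ in Theorem 3 costs at most $\|\psi-v\|$ in error. See Appendix C.1. ∎

**Corollary 6.** *In these models, size-$t$ decision trees can be learned to error $\mathrm{opt}+\varepsilon$ in time $\mathrm{poly}(n,t,r,1/\varepsilon,\log(1/\delta))$ when the marginal is an unknown mixture of $r$ distributions from any one of the following families:*

1. *product distributions;*
2. *graphical models with arbitrary nonnegative potentials, each admitting one of polynomially many given tree decompositions of width $O(\log n)$, such as Markov chains of order $O(\log n)$ on $x_1,\dots,x_n$;*
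3. *hidden Markov models that emit $x_1,\dots,x_n$ in order, each with $O(1)$ hidden states and arbitrary time-dependent transitions.*

The proof is in Appendix D.1.

### 4.2 The Realizable Setting

If a size-$t$ tree supplies the labels, then (E1) applies and $\mathrm{opt}=0$. Corollary 6 gives error $\varepsilon$ from ordinary quantum examples. For decision trees, this extends [BJ98, KRS19] to all the marginals above.

### 4.3 The Coherent Noise Setting

Now suppose that the labels are random and that the learner has only copies of the QAEX state. The noise then distorts the reference vector $p$, and we do not obtain $\mathrm{opt}+\varepsilon$ in general. We obtain a bound relative to the Bayes classifier $b=\operatorname{sign}(f)$.

**Theorem 7.** *Let $\mu\in\mathcal M_{r,k}$, with arbitrary labels. From copies of the QAEX state alone, within the time and confidence bounds of Theorem 5, one can find $h$ such that*

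$$\mathrm{err}(h)-\mathrm{err}(b)\le\sqrt{2r}\,\min_{c\in\mathcal C_t}\big(\mathrm{err}(c)-\mathrm{err}(b)\big)+\varepsilon .$$

In particular, the error is at most $\mathrm{opt}+\varepsilon$ if the labels of a tree are flipped with arbitrary instance-dependent probabilities of at most $1/2$. This includes random classification noise. The proof is in Appendix C.2.

## 5 Discussion

Efficient agnostic learning of decision trees from quantum examples does not require a uniform marginal, a known marginal, or an example state of polynomial bond dimension.

Several limitations remain. Apart from product mixtures, our learner needs a list of candidate layouts. We do not cover general hidden Markov models with polynomially many states. We also do not know whether the factor $r^{1/4}$ in Theorem 5 is necessary. Finally, the exponents would have to be much smaller for practical use.

## References

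- [AD26] S. Arunachalam, A. Dutt. Tomography of quantum states with bounded extent. arXiv:2606.07425.
- [ADGO25] S. Arunachalam, A. Dutt, A. Gheorghiu, M. de Oliveira. Learning depth-3 circuits via quantum agnostic boosting. arXiv:2509.14461.
- [BBK+25] A. Bakshi et al. Learning the closest product state. arXiv:2411.04283.
- [BJ98] N. Bshouty, J. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. *SIAM J. Comput.*, 1998.
- [BLMT23] G. Blanc, J. Lange, A. Malik, L.-Y. Tan. Lifting uniform learners via distributional decomposition. arXiv:2303.16208.
- [BLST25] G. Blanc, J. Lange, C. Strassle, L.-Y. Tan. A distributional-lifting theorem for PAC learning. arXiv:2506.16651.
- [BT22] D. Bera, Tharrmashastha SAPV. Few quantum algorithms on amplitude distribution. arXiv:2208.00162.
- [Cha26] S. Chatterjee. The quantum learning menagerie. arXiv:2602.01054.
- [CHI+24] M. Caro, M. Hinsche, M. Ioannou, A. Nietner, R. Sweke. Classical verification of quantum learning. arXiv:2306.04843.
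- [CMS26] M. Caro, N. McHugh, S. Strelchuk. Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography. arXiv:2609.04165.
- [CPF+10] M. Cramer et al. Efficient quantum state tomography. *Nature Communications*, 2010.
- [CTB24] S. Chatterjee, Tharrmashastha SAPV, D. Bera. Efficient quantum agnostic improper learning of decision trees. arXiv:2210.00212.
- [Fel10] V. Feldman. Distribution-specific agnostic boosting. ICS 2010.
- [FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- [FOS08] J. Feldman, R. O'Donnell, R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*, 2008.
- [GKK08] P. Gopalan, A. Kalai, A. Klivans. Agnostically learning decision trees. STOC 2008.
- [HK25] M. Heidari, R. Khardon. Learning DNF through generalized Fourier representations. arXiv:2506.01075.
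- [KK09] A. Kalai, V. Kanade. Potential-based agnostic boosting. NIPS 2009.
- [KM93] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.
- [KRS19] V. Kanade, A. Rocchetto, S. Severini. Learning DNFs under product distributions via μ-biased quantum Fourier sampling. arXiv:1802.05690.
- [KS09] A. Kalai, R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. COLT 2009.
- [PS11] D. Potapov, F. Sukochev. Operator-Lipschitz functions in Schatten–von Neumann classes. *Acta Math.*, 2011.

# Appendix

## A Analysis of Algorithm 1

### A.1 Proof of Correctness

The first two claims concern real numbers. We will apply them at each point $x$.

**Claim A.1.** *Let $a_1,\dots,a_r\ge0$ and $v>0$. Put $a=(\sum_ja_j^2)^{1/2}$ and $G=\sum_j\min(a_j,a_j^2/v)-v$. Then $G=m(a-v)$ for some $m\in[1,1+\sqrt r]$.*

*Proof.* If $a\le v$, then every $a_j\le v$. Hence $G=a^2/v-v=(1+a/v)(a-v)$, and the factor lies in $[1,2]$.

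Suppose $a>v$. Each summand equals $a_j^2/\max(a_j,v)$, which is at least $a_j^2/a$. So $G\ge a-v$. For the upper bound there are two cases.

- If $a\le\sqrt r\,v$, then $G\le a^2/v-v\le(1+\sqrt r)(a-v)$.
- If $a>\sqrt r\,v$, then $G\le\sum_ja_j-v\le\sqrt r\,a-v\le(1+\sqrt r)(a-v)$. ∎

**Claim A.2.** *For each $\kappa\in(0,1)$ there is a function $M:\mathbb R\to\mathbb C$ with $|M|\le1/(2\kappa)$ such that, for all $a\ge0$ and $v>0$,*

$$\Big|\min(a,a^2/v)-a+\mathbb E_\theta\big[M(\theta)\,v^{-i\theta}a^{1+i\theta}\big]\Big|\le\kappa v,$$

*where $\theta$ is standard Cauchy.*

*Proof.* Let $\omega(s)=e^{\kappa s}-e^s$ for $s\le0$, and let $\omega(s)=0$ for $s>0$. This function is continuous and integrable. Its Fourier transform is

$$\widehat\omega(\theta)=\int\omega(s)e^{-i\theta s}\,ds=\frac{1-\kappa}{(\kappa-i\theta)(1-i\theta)}.$$

Since $|\kappa-i\theta|\ge\kappa|1-i\theta|$, we have $|\widehat\omega(\theta)|\le1/(\kappa(1+\theta^2))$. Set $M(\theta)=(1+\theta^2)\widehat\omega(\theta)/2$. Fourier inversion gives $\omega(s)=\mathbb E_\theta[M(\theta)e^{i\theta s}]$.

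The claim is immediate for $a=0$. Otherwise take $s=\ln(a/v)$. The expression to be bounded is $a(\min(1,e^s)-1+\omega(s))$. It vanishes for $s\ge0$. For $s<0$, its absolute value is

$$a(1-e^{\kappa s})\le\kappa a|s|=\kappa v|s|e^{s}\le\kappa v.\qquad∎$$

The next claim turns the stopping conditions into a bound on the residual.

**Claim A.3.** *Let $v>0$ be a vector, and suppose $e=\psi-v$ has norm at most $1$. Let $\tau\in(0,1)$, and assume*

$$\langle v,e\rangle\ge-\tau,\qquad N_k(1,e)\le\tau,\qquad\mathbb E_\theta N_k(v^{-i\theta},e)\le\tau. \tag{2}$$

*Then $\|e\|\le3r^{1/4}\Delta+3\sqrt r\,\tau^{1/4}$.*

*Proof.* Fix $\mu'\in\mathcal M_{r,k}$. Write $\mu'=\sum_ja_j^2$, where $a_j\ge0$ and $a_j^2$ is the $j$th component times its mixing weight. Then $\sum_j\|a_j\|^2=1$, so $\sum_j\|a_j\|\le\sqrt r$. Each vector $a_j^{1+i\theta}$ has norm $\|a_j\|$ and rank at most $k$.

Put $G=\sum_j\min(a_j,a_j^2/v)-v$. Apply Claim A.2 with $\kappa=\sqrt\tau$. Using (2) and $\|v\|\le2$, we get

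$$\langle G,e\rangle\le\tau+\sum_j\Big(\tau\|a_j\|+\frac{\tau}{2\kappa}\|a_j\|+\kappa\|v\|\|e\|\Big)\le\frac92\,r\sqrt\tau. \tag{3}$$

Let $e'=\sqrt{\mu'}-v$, $\zeta=\|\sqrt{\mu'}-\psi\|$ and $X=\langle G,e'\rangle$. Claim A.1 gives

$$\|e'\|^2\le X,\qquad\|G\|^2\le(1+\sqrt r)X.$$

By Cauchy–Schwarz and the inequality of arithmetic and geometric means,

$$X\le\langle G,e\rangle+\zeta\|G\|\le\langle G,e\rangle+\tfrac12X+\tfrac12(1+\sqrt r)\zeta^2 .$$

Together with (3), this gives $X\le9r\sqrt\tau+(1+\sqrt r)\zeta^2$. Therefore

$$\|e\|\le\zeta+\sqrt X\le3r^{1/4}\zeta+3\sqrt r\,\tau^{1/4}.$$

Take the infimum over $\mu'$. ∎

### A.2 Complexity Analysis

**Claim A.4.** *Suppose all estimates and weak learner calls succeed. Then Algorithm 1 maintains $v>0$ and $\|\psi-v\|\le1$, and it makes at most $2/\gamma$ updates.*

*Proof.* The initial vector is positive, and both updates preserve positivity. Since $\sum_x\psi(x)\ge1$, the initial residual has squared norm at most $1-2^{-n}$.

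If Step 1 makes an update, then $\langle v,e\rangle<-\tau/2$ for $e=\psi-v$. As $\|v\|\le2$,

$$\|e+(\tau/8)v\|^2\le\|e\|^2-\tau^2/8+\tau^2/16\le\|e\|^2-\gamma/2 .$$

In Step 3, we have $\|\psi-|z'|\|\le\|\psi-z'\|\le1$ because $\psi\ge0$. Adding $(\gamma/6)u_0$ raises the squared distance by at most $3\gamma/6$. The net decrease is again at least $\gamma/2$. ∎

*Proof of Theorem 2.* There are at most $2/\gamma+1\le3/\gamma$ rounds, and we abort if this bound is exceeded. Each round adds at most two atoms and raises the weight by at most $3$.

Store all masks in one shared circuit. A new mask is computed from earlier masks and network values, so each round adds polynomially many gates. Step 1 takes polynomial time by Lemmas 1 and 2, after expanding $v$ into atoms. Step 2 takes polynomial time by Theorem 4. Choose the confidence parameters so that all estimates and calls succeed with probability at least $1-\delta/2$.

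Consider a round in which $\mathbb E_\theta N_k(v^{-i\theta},e)>\tau$. Since $N_k\le\|e\|\le1$, a Cauchy sample satisfies $N_k(v^{-i\theta},e)>\tau/2$ with probability at least $\tau/2$. All $\ell$ samples miss this event with probability at most $\gamma\delta/6$. Summing over the rounds gives at most $\delta/2$.

Outside these failure events, (2) holds at termination. Claim A.3 completes the proof, since $3\sqrt r\,\tau^{1/4}=\varepsilon$. ∎

## B Analysis of the Weak Learner

*Proof of Lemma 1.* Let the circuits $A,A'$ prepare $\alpha,\alpha'$, and let $R=2|0\rangle\langle0|-I$. Then $\alpha\alpha'^*=\frac12A(I+R)A'^*$, with any ancillas initialized to zero. So $O$ is an average of two known unitaries. Each required quantity is thus an average of expectations of known unitaries, in $\sigma$ or in $|0\rangle$. Hadamard tests and Hoeffding's inequality estimate their real and imaginary parts. ∎

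*Proof of Lemma 2.* Assume $\eta\le1$. The vector $g_+=|g|$ is an atom. Put $s=\langle g_+,p\rangle\ge0$ and $c=\langle g,q\rangle$. Since $|q|\le p$, we have $|c|\le\min(s,1)$. By Definition 2,

$$s^2=2\langle0,g_+|\sigma|0,g_+\rangle,\qquad cs=2\langle1,g|\sigma|0,g_+\rangle.$$

Use Lemma 1 to estimate both within $\xi=\eta^3/4$. If the first estimate is at most $\eta^2/2$, then $|c|\le s\le\eta$, and we output $0$.

Otherwise let $\tilde s$ be the square root of the first estimate, so that $|\tilde s-s|\le\xi/\tilde s$. Output the second estimate divided by $\tilde s$. The error is at most $\xi/\tilde s+\xi/\tilde s^2\le4\xi/\eta^2=\eta$. ∎

Write $e=q-z$ and $\|u\|_\rho=\langle u,\rho u\rangle^{1/2}$.

**Claim B.1.** *We have $\operatorname{Tr}\rho\le6$, and $|\langle wu,e\rangle|\le\sqrt2\,\|u\|_\rho$ for every $u$.*

*Proof.* The trace bound follows from $\operatorname{Tr}\Gamma\le2$ and $\|z\|\le2$. Evaluating the positive form $\sigma$ on the vector $(-\langle q,u\rangle p/\|p\|^2,\ u)$ gives $\langle u,\Gamma u\rangle\ge|\langle q,u\rangle|^2$. Applying this to $wu$, we obtain

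$$|\langle wu,e\rangle|^2\le2|\langle wu,q\rangle|^2+2|\langle wu,z\rangle|^2\le2\|u\|_\rho^2.\qquad∎$$

**Claim B.2.** *Fix a layout $T$ and suppose the estimates in Step 1 of Algorithm 3 succeed. Then every $V_S$ has dimension at most $D$. If $P$ is the projector onto $V_{[n]}$, then $\|u-Pu\|_\rho\le n\sqrt{3K\lambda}$ for every $u$ of norm at most $1$ and $T$-rank at most $K$.*

*Proof.* At an internal node, the quadratic form of $\rho_S$ is at least $\lambda$ on unit vectors of $V_S$. Hence $\dim V_S\le6/\lambda$. The form is at most $3\lambda$ on unit vectors of the discarded space $(V_{S'}\otimes V_{S''})\ominus V_S$.

Let $S_1,\dots,S_{n-1}$ be the internal nodes in the order visited, and regard the leaves as visited from the start. After $j$ steps, the maximal visited nodes partition $[n]$. Let $\Pi_j$ be the tensor product of the projectors onto their spaces. Then $\Pi_0=I$, $\Pi_{n-1}=P$, and

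$$\Pi_{j-1}-\Pi_j=Q_j\otimes R_j .$$

Here $Q_j$ projects onto the space discarded at $S_j$, and $R_j$ is a projector on the other qubits.

Take a Schmidt decomposition $u=\sum_{l\le K}s_l\,\alpha_l\otimes\alpha_l'$ across $S_j$. Then $\sum_ls_l\le\sqrt K$. Since $\|R_j\alpha_l'\|\le1$,

$$\|Q_j\alpha_l\otimes R_j\alpha'_l\|_\rho^2\le\langle Q_j\alpha_l,\rho_{S_j}Q_j\alpha_l\rangle\le3\lambda .$$

Thus $\|(\Pi_{j-1}-\Pi_j)u\|_\rho\le\sqrt{3K\lambda}$. Sum over $j$. ∎

*Proof of Theorem 4.* Assume that all estimates succeed, and suppose first that the output is $\bot$. Let $u$ have norm at most $1$ and $T$-rank at most $K$ for some $T\in\mathcal T$. Every basis vector found for $T$ satisfies $|\langle wu_j,e\rangle|\le4\eta$. Hence $|\langle wPu,e\rangle|\le4\eta\sqrt D=\tau/2$. Claims B.1 and B.2 give

$$|\langle w(u-Pu),e\rangle|\le n\sqrt{6K\lambda}=\tau/2 .$$

So $N_K(w,e)\le\tau$.

Now suppose the output is $z+\beta g$, and put $c=\langle g,e\rangle$. Then $|c|\ge2\eta$, $|c-\beta|\le\eta$ and $|\beta|\le2$. It follows that

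$$\|e-\beta g\|^2=\|e\|^2-|c|^2+|c-\beta|^2\le\|e\|^2-3\eta^2\le\|e\|^2-\gamma .$$

It remains to bound the time. Each matrix in Step 1 has at most $D^2$ rows, so entrywise accuracy $\lambda/D^2$ suffices. We abort if a retained space has dimension above $D$.

An entry has the form $\operatorname{Tr}(O\Gamma)+\langle z,Oz\rangle$, with $O$ as in Lemma 1. The first term equals $2\operatorname{Tr}[(|1\rangle\langle1|\otimes O)\sigma]$. For the second, expand $z$ into atoms and divide the accuracy by the square of its weight. Lemma 1 handles both terms, and Lemmas 1 and 2 handle Step 2. A union bound over polynomially many estimates completes the proof. ∎

## C Proofs for Decision Tree Learning

### C.1 The Agnostic Setting

*Proof of Theorem 3.* Initially $\|q-z\|\le1$, so there are at most $1/\gamma$ updates if all calls succeed. Each update adds one atom and at most $2$ to the weight. The time and confidence bounds follow as for Theorem 2.

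Put $B=\sum_s|\beta_s|$. Matrix rank is submultiplicative under entrywise products, so each $cu_s$ is a unit vector of rank at most $tK$. The final calls with the masks $w_s$ give $|\langle cv,q-z\rangle|\le\tau B$. Those with the masks $hw_s$ give $|\langle hv,q-z\rangle|\le\tau B$. Since $v\ge0$,

$$\langle hv,q\rangle\ge\sum_xv(x)|\operatorname{Re}z(x)|-\tau B\ge\operatorname{Re}\langle cv,z\rangle-\tau B\ge\langle cv,q\rangle-2\tau B.\qquad∎$$

*Proof of Theorem 5.* Run Algorithm 1 with accuracy $\varepsilon/2$ and failure probability $\delta/3$. Write its output as $v=\sum_s\beta_sw_su_s$, with bond dimension at most $D$. Let $B=\max(1,\sum_s|\beta_s|)$. The copies of $\psi$ that it needs can be extracted from polynomially many examples, except with probability $\delta/3$.

Run Algorithm 2 on $q=f\psi$ with these masks, $K=D$, $\tau=\varepsilon/(2B)$ and failure probability $\delta/3$. Both stages take polynomial time.

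For every Boolean $g$ we have $|\langle g(\psi-v),q\rangle|\le\|\psi-v\|$. By (1) and Theorem 3, every $c\in\mathcal C_t$ satisfies

$$\mathrm{err}(h)-\mathrm{err}(c)\le\|\psi-v\|+\tau B\le3r^{1/4}\Delta+\varepsilon.\qquad∎$$

### C.2 The Coherent Noise Setting

*Proof of Theorem 7.* Put $\psi_\pm(x)=\sqrt{\mathcal D(x,\pm1)}$. After a Hadamard gate on the label, the QAEX state encodes $q=\psi_+-\psi_-$ with $p=\psi_++\psi_-$. We have $\mu f=pq$ and $\psi\le p\le\sqrt2\,\psi$.

Write $\mu=\sum_ja_j^2$ as in Claim A.3, and let $v=\sum_ja_j$. Then $\psi\le v\le\sqrt r\,\psi$ and $\sum_j\|a_j\|\le\sqrt r$. Run Algorithm 2 with all masks equal to $1$, with $K=k$ and $\tau=\varepsilon/\sqrt{2r}$. Theorem 3 applies to $v$ even though the algorithm does not know it.

For Boolean $g$ we have $\langle bv,q\rangle-\langle gv,q\rangle=2\sum_{g\ne b}v|q|$, where the sum is over the points at which $g$ and $b$ differ. Theorem 3 therefore gives

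$$\sum_{h\ne b}v|q|\le\sum_{c\ne b}v|q|+\tau\sqrt r .$$

Also $\mathrm{err}(g)-\mathrm{err}(b)=\sum_{g\ne b}p|q|$. Use $p\le\sqrt2\,v$ for $g=h$, and $v\le\sqrt r\,p$ for $g=c$. ∎

### C.3 Finite Precision

Keep all numbers to $\nu$ bits, for a sufficiently large polynomial $\nu$. The bounds on rounds, weights and bond dimensions do not depend on $\nu$.

A mask is defined to be the function that its circuit actually computes. Every explicit vector is thus exactly defined and can be evaluated to any accuracy. Rounding in an earlier mask becomes part of the current hypothesis, so it is not amplified in later rounds.

We compute masks in three ways.

- The conjugate phase $w$ of $z$ is used only through $wz=|z|$.
- The sign $h$ is used only through $h\operatorname{Re}z=|\operatorname{Re}z|$.
- The mask $v^{-i\theta}$ is computed only when $v\ge2^{-\mathrm{poly}}$ pointwise. This bound follows from the initial vector, the added multiple of $u_0$, and the bound on the number of shrinking steps. Also $|\theta|\le2^{\nu/2}$ except with probability $O(2^{-\nu/2})$.

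The two identities and the third mask can all be realized with error $2^{-\Omega(\nu)}$, including near the zeros of $z$. The isometries, spectral decompositions and Cauchy samples can be realized to the same accuracy. If rounding makes $v$ slightly non-real, apply Claim A.3 to $|v|$. All progress bounds and thresholds are inverse polynomial, so a constant-factor reduction of $\varepsilon$ and $\delta$ absorbs these errors.

## D The Class of Marginals

### D.1 Proof of Corollary 6

**Product distributions.** Every power of a product function is a product function. So we may take $k=1$ and any layout, and then $\Delta=0$. This also proves Theorem 1.

**Graphical models.** Let $\pi=\prod_C\varphi_C(x_C)$ be a product of nonnegative clique potentials, with a tree decomposition of width $d$. Root the decomposition, and attach each variable as a leaf to one bag containing it. Make the tree binary by duplicating bags. Remove empty branches and suppress nodes with one child. The result is a layout.

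Let $S$ be an internal node with bag $B$. The bags containing any given variable are connected, so no graph edge joins $S\setminus B$ to $\bar S\setminus B$. Once $x_B$ is fixed, $\pi^{1/2+i\theta}$ therefore factors across $S$. The indicator of the value of $x_B$ factors as well. Summing over $x_B$ shows that the power rank is at most $2^{d+1}$. Apply Theorem 5 with one layout for each given decomposition.

**Hidden Markov models.** Suppose a component has $d$ states, and let $\xi\in(0,1/2)$. Mix each conditional law of the next state and symbol with the uniform law, giving the latter weight $\xi/n$. This changes the distribution by at most $\xi$ in total variation. After the first step, every coordinate of the unnormalized forward vector lies in $[(\xi/(2dn))^n,1]$.

After each step, round every coordinate down to a power of $e^{\xi/n}$. The transition matrices are nonnegative, so the computed probability of $x$ is between $e^{-\xi}$ and $1$ times its unrounded value. After normalization, this costs at most another $\xi$ in total variation.

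The rounded vector takes at most $k=O(n^2\xi^{-1}\log(dn/\xi))^d$ values. The computed probability depends on a prefix only through this vector. Hence all its powers have rank at most $k$ in the layout whose internal nodes are the prefixes.

Apply this to each component. Since $\|\sqrt\mu-\sqrt{\mu'}\|^2\le2d_{\rm TV}(\mu,\mu')$, we get $\Delta\le2\sqrt\xi$. Take $\xi=\varepsilon^2/(144\sqrt r)$, so that $3r^{1/4}\Delta\le\varepsilon/2$, and apply Theorem 5 with accuracy $\varepsilon/2$. For constant $d$, the value of $k$ is polynomial. ∎

### D.2 Square Roots of Mixtures Can Have Large Rank

The following bound is not used by the algorithm. It shows why fitting a tensor network on a fixed layout cannot replace Algorithm 1.

**Proposition 8.** *Let $m\ge2$, and fix a layout $T$ on $n\ge3m^2$ variables. There is a mixture $\mu$ of $r=m4^m$ product distributions such that every vector at distance less than $\varepsilon=44^{-m}$ from $\sqrt\mu$ has $T$-rank greater than $(2^m-1)^m/2=r^{\Omega(\log(1/\varepsilon))}$.*

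*Proof.* Choose a node $S$ with $n/3\le|S|\le2n/3$. Take disjoint $m$-bit blocks $a_1,\dots,a_m$ inside $S$ and $b_1,\dots,b_m$ outside it. Make the other variables independent and uniform. They do not affect the singular values, so we omit them.

Put $\chi_l=(-1)^{a_l\cdot b_l}$ and

$$\mu=2^{-2m^2}Z^{-1}g(\chi)^2,\qquad g(\chi)=\Big(1+\frac1m\sum_l\chi_l\Big)^{1/2},\qquad Z=1+2^{-m}\le2 .$$

Each $1+\chi_l$ is a nonnegative function of $2m$ bits. So $\mu$ is a mixture of at most $m4^m$ uniform distributions on subcubes.

Let $\hat g$ be the coefficient of $\chi_1\cdots\chi_m$ in the multilinear expansion of $g$ on $\{-1,1\}^m$. It equals the average of $\partial_1\cdots\partial_mg$ over $[-1,1]^m$. The singular corner is handled by replacing the constant $1$ with $1+\xi$ and letting $\xi\downarrow0$. The derivative has constant sign, so

$$|\hat g|\ge m^{-m}\,\frac{(2m-3)!!}{2^m}\,2^{1/2-m}\ge\sqrt2\,\frac{(m-1)!}{(4m)^m}\ge\sqrt2\cdot22^{-m}.$$

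Across $S$, the monomial $\prod_{l\in I}\chi_l$ is a tensor product of matrices. Its factors are the $\pm1$ Hadamard matrix for $l\in I$ and the all-ones matrix for $l\notin I$. Only the full monomial is nonzero on $(\mathbf 1^\perp)^{\otimes m}$, a space of dimension $d=(2^m-1)^m$. Hence the matrix of $\sqrt\mu$ has at least $d$ singular values of size at least $2^{-m^2/2}22^{-m}$.

By the Eckart–Young theorem, every approximation of rank at most $d/2$ has squared error at least

$$\frac d2\,2^{-m^2}22^{-2m}\ge2^{-m-1}22^{-2m}\ge44^{-2m}.\qquad∎$$
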